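\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}

\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\PP}{\mathbb P}
\newcommand{\sF}{\mathsf F}
\newcommand{\sH}{\mathsf H}
\newcommand{\sS}{\mathsf S}
\newcommand{\bH}{\mathbf H}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\mathrm d}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\Ai}{Ai}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\title{\textbf{Multi-critical unitary matrix models and their edge laws:\\ Log-concavity and the limits of universality}}
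\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The higher-order Tracy--Widom distribution $F_p$ describes unitary matrix models whose critical eigenvalue density has a zero of even order $p$. We determine how far this description extends beyond polynomial potentials. For real couplings $\tau_n$ and a continuous critical density with a single zero, of order $p$, every subsequential limit of the normalized partition function in the standard double scaling is $F_pe^{-G}$, with $G$ nonnegative, convex and nonincreasing. We construct one model in which all these limits occur. Only $F_p$ occurs if the rescaled first row of the associated random partition is tight, or if $\sum n^{p+1}|\tau_n|<\infty$. The last condition cannot be weakened by any factor tending to zero. At $p=\infty$, with free centering and a diverging scale, the subsequential limit laws of a Baire-generic smooth model are exactly the laws with a log-concave distribution function.
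\end{abstract}

\tableofcontents

\section{Introduction and summary}

Unitary matrix integrals are among the few models in which a large $N$ phase transition of a gauge theory can be followed through its critical window. In the Gross--Witten--Wadia (GWW) model \cite{GW,Wadia}, the eigenvalue density acquires a double zero at the transition, and the cross-over between the two phases is given by the Tracy--Widom (TW) distribution \cite{TW,BDJ}. A tuned polynomial potential produces a zero of any even order $p$ \cite{PS}. The cross-over is then the higher-order TW distribution $F_p$ of \cite{LDMS,CCG}.

Random partitions give a probabilistic meaning to these statements, because the normalized matrix integral is the distribution function of the first row under a Schur measure. Kimura and Zahabi \cite{KZ1,KZ2} used this correspondence to study potentials with infinitely many couplings. In their picture, the edge law is selected by the first nonvanishing term $\alpha_p$ of a sequence of moments of the couplings. They also proposed a limiting fixed point $p=\infty$ \cite[Section 5.2]{KZ2}. Convergence to $F_p$ was proved by Betea, Bouttier and Walsh \cite{BBW} for finitely many couplings, under a monotonicity assumption called the single Fermi sea condition. Walsh \cite{Walsh} found integer powers of $F_p$ when the density has several zeros. For orthogonal polynomials with a fixed measure, universality is known to be decided by the local scaling behavior of the measure alone \cite{ELW}, and one might expect the same here.

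In this work we find exactly what the order of the zero implies about the edge law. It implies that $F_p$ is a stochastic lower bound for the first row, and that $F_p$ is the limit whenever the rescaled first row is tight. Along subsequences, however, the higher Airy process can be accompanied by an independent Poisson process with an arbitrary nonincreasing intensity. All these possibilities occur in a single model. At $p=\infty$ the loss of universality is complete even for smooth potentials, and it is generic. These examples are analogues of Doeblin's universal law \cite{Doeblin}, whose normalized sums have every infinitely divisible law as a subsequential limit.

\subsection*{Summary}

Let $\tau=(\tau_n)_{n\ge1}$ be real and let $\PP_L$ be the Schur measure with Miwa variables $t_n=L\tau_n$. The large parameter $L$ is $1/\epsilon$ in the notation of \cite{KZ2}. With $Z=\exp(L^2\sum n\tau_n^2)$, we have $\PP_L(\lambda)=Z^{-1}s_\lambda(L\tau)^2$ and
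\begin{equation}\label{eq:Z}
\cZ_N=\PP_L(\lambda_1\le N)=\frac1Z\int_{\mathrm U(N)}\dd U\,\exp\Big(-L\sum_{n\ge1}\tau_n(\tr U^n+\tr U^{-n})\Big).
\end{equation}
On the circle $\T=\R/2\pi\mathbb Z$, put
\begin{equation}
\phi(\theta)=2\sum_{n\ge1}\tau_n\sin n\theta,\qquad \beta=\phi'(0),\qquad h=\beta-\phi'.
\end{equation}
\emph{Throughout the paper $\phi$ is of class $C^1$.} A model is thus specified by a continuous even function $h$ with $h(0)=0$, and $\beta$ is its mean. When $h\ge0$ and $\beta>0$, the equilibrium eigenvalue density at the critical point $N=\beta L$ is $h/(2\pi\beta)$.

For even $p\ge2$, let $\cM_p$ be the class of models such that
\begin{equation}\label{eq:class}
h>0\ \text{ on }\T\setminus\{0\},\qquad \lim_{\theta\to0}\frac{h(\theta)}{\theta^p}=\alpha\in(0,\infty).
\end{equation}
For smooth $h\ge 0$, the second condition is the multi-criticality condition of \cite{KZ1,KZ2}: the moments $\alpha_k=\frac2{k!}\sum n^{k+1}\tau_n$ vanish for even $2\le k<p$, and $|\alpha_p|=\alpha$. The partition function in the standard double scaling is
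\begin{equation}
\sF_L(s)=\PP_L(\lambda_1\le\beta L+a_Ls),\qquad a_L=(\alpha L)^{\frac1{p+1}}.
\end{equation}
A \emph{partial limit} is a right-continuous nondecreasing function $F$ such that $\sF_{L_j}\to F$ at the continuity points of $F$, for some $L_j\to\infty$. Mass is allowed to escape to infinity. Let $\cG$ be the set of convex, nonincreasing, right-continuous functions $G:\R\to[0,\infty]$.

\begin{theorem}[Lower bound]\label{thm:lower}
For $h\in\cM_p$, every partial limit is $F_pe^{-G}$ with $G\in\cG$. Moreover $\limsup_{L\to\infty}\sF_L(s)\le F_p(s)$ for every $s$.
\end{theorem}

\begin{theorem}[Universality]\label{thm:rigid}
Let $h\in\cM_p$. Then $\sF_L(s)\to F_p(s)$ for all $s$, under either of the following assumptions:
\begin{itemize}
\item[(a)] $h\in C^p(\T)$, which holds if $\sum n^{p+1}|\tau_n|<\infty$;
\item[(b)] $\lim_{s\to\infty}\liminf_{L\to\infty}\sF_L(s)=1$, where $L$ runs over the real numbers.
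\end{itemize}
\end{theorem}

By part (b), no probability law other than $F_p$ can be the limit of $\sF_L$ along all $L$. The next result shows that Theorem \ref{thm:lower} and the summability condition in part (a) are optimal.

\begin{theorem}[A model with all partial limits]\label{thm:example}
Let $h_0\in\cM_p$ be smooth, let $0<\varepsilon<1$, and let $\omega_n>0$ tend to zero. There is $h\in\cM_p$, smooth away from $0$ and with the same $\beta$ and $\alpha$ as $h_0$, such that
\begin{equation}
|h-h_0|\le\varepsilon h_0,\qquad \sum_{n\ge1}\omega_n\,n^{p+1}|\tau_n|<\infty,
\end{equation}
and whose set of partial limits is exactly $\{F_pe^{-G}:G\in\cG\}$.
\end{theorem}

At $p=\infty$ there is no standard scaling. We call a probability distribution function $F$ a \emph{free limit} of a model if
\begin{equation}\label{eq:free}
\PP_{L_j}(\lambda_1\le b_j+d_jx)\longrightarrow F(x)
\end{equation}
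at its continuity points, for some $L_j\to\infty$, $d_j\to\infty$ and $b_j\in\R$. Let $\cM_\infty$ be the set of smooth even $h\ge0$ that vanish to infinite order at $0$. All the moments $\alpha_2,\alpha_4,\dots$ of such a model are zero. With the $C^\infty$ topology, $\cM_\infty$ is a complete metric space.

\begin{theorem}[Free normalization and $p=\infty$]\label{thm:free}
\leavevmode
\begin{itemize}
\item[(a)] Every free limit of every model is a log-concave function.
\item[(b)] Every log-concave distribution function is a free limit of the model of Theorem \ref{thm:example}.
\item[(c)] For all $h$ in a dense $G_\delta$ subset of $\cM_\infty$, the only zero of $h$ is $0$, and every log-concave distribution function is a free limit. One can take $d_j\le L_j^{o(1)}$ and $|b_j-\beta L_j|\le L_j^{o(1)}$.
\end{itemize}
\end{theorem}

Thus one smooth potential exhibits, along different sequences, every $F_p$, the Gaussian law, the Gumbel law and the uniform law.

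Section \ref{sec:background} collects the exact formulas. Section \ref{sec:operator} contains the operator estimates and separates the higher Airy part of the edge from a remainder. Theorems \ref{thm:lower} and \ref{thm:rigid} are proved in Section \ref{sec:dynamics}, and the examples are constructed in Section \ref{sec:examples}.

\section{Random partitions and matrix models}\label{sec:background}

This Section recalls the determinantal description of the Schur measure and of $F_p$, and derives the log-concavity constraint.

\subsection{Schur measure and Fredholm determinant}

For a sequence $c$ and an integer $N$, define the Hankel matrix $\sH_N[c]=(c(N+i+j+1))_{i,j\ge0}$. Its Hilbert--Schmidt norm is given by
\begin{equation}
\|\sH_N[c]\|_\HS^2=\sum_{k>N}(k-N)|c(k)|^2 .
\end{equation}
For a function $f$ on $\T$ with Fourier coefficients $\hat f(k)$, we write $\sH_N[f]=\sH_N[\hat f]$. The operator norm satisfies $\|\sH_N[f]\|\le\|f\|_\infty$.

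Let $u_L=e^{\ii L\phi}$. Its Fourier coefficients $J_L(k)$ are real because $\phi$ is odd. We quote two facts for finitely supported $\tau$.
\begin{itemize}
\item Formula \eqref{eq:Z} holds, and the integral is the $N\times N$ Toeplitz determinant $D_N$ of the weight $\exp(-2L\sum\tau_n\cos n\theta)$. This is Gessel's identity \cite{Gessel}; see \cite[Theorem 8]{BBW}, with $U$ replaced by $-U$.
\item The integers $\lambda_i-i+1$ form a determinantal process with kernel $\sum_{j\ge0}J_L(k+j)J_L(l+j)$ \cite{Okounkov}.
\end{itemize}
The restriction of this kernel to $k,l>N$ is $\sH_N[u_L]^2$. This gives the formula of \cite{GC,BO} and a simple bound:
\begin{equation}\label{eq:BO}
\cZ_N=\det\big(1-\sH_N[u_L]^2\big)\le\exp\big(-\|\sH_N[u_L]\|_\HS^2\big).
\end{equation}

Each $s_\lambda(L\tau)$ is a polynomial in $\tau$, and $Z$ is continuous in $h$ for the uniform norm. Scheff\'e's lemma therefore shows that
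\begin{equation}\label{eq:cont}
\text{for fixed $L$, the map $h\mapsto\PP_L$ is continuous from $C(\T)$ to total variation.}
\end{equation}
Also, $\sH_N[u_L]$ is continuous in $\phi\in C^1$ for the Hilbert--Schmidt norm, and $\tau\in\ell^1$ is continuous in $\phi\in C^1$. Approximating $\phi$ by its Fej\'er means extends the two facts and \eqref{eq:BO} to all our models.

\subsection{Higher-order Tracy--Widom distribution}

On the line we use $\hat w(\xi)=\frac1{2\pi}\int w(x)e^{-\ii\xi x}\dd x$. Let $\bH_s[B]$ be the operator on $L^2(0,\infty)$ with kernel $B(s+x+y)$. Then
\begin{equation}
\|\bH_s[B]\|_\HS^2=\int(\xi-s)_+|B(\xi)|^2\dd\xi,\qquad \|\bH_s[\hat w]\|\le\|w\|_\infty .
\end{equation}
Fix a smooth even cutoff $0\le\chi\le1$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Set
\begin{equation}
\Psi(x)=\frac{x^{p+1}}{p+1},\qquad A_R(\xi)=\frac1{2\pi}\int\chi(x/R)\,e^{-\ii(\Psi(x)+\xi x)}\dd x .
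\end{equation}
The higher Airy function and the higher-order TW distribution are
\begin{equation}
\Ai_p=\lim_{R\to\infty}A_R,\qquad F_p(s)=\det\big(1-\bH_s[\Ai_p]^2\big).
\end{equation}

We shall use the following bound three times. Suppose that on the support of $c$ we have $\Phi'>0$, $|c^{(j)}|\le\gamma\ell^{-j}$ and $|\Phi^{(j+1)}|\le C\Phi'\ell^{-j}$ for $j=0,1,2$, where $\ell$ is a positive function. If there are no boundary terms, two integrations by parts give
\begin{equation}\label{eq:ibp}
\Big|\int c\,e^{-\ii\Phi}\Big|\le\int\Big|\Big(\frac1{\Phi'}\Big(\frac c{\Phi'}\Big)'\Big)'\Big|\le C'\gamma\int_{\supp c}\frac{\dd x}{(\ell\,\Phi')^2}.
\end{equation}
Fix $s$. For $\xi\ge s$ and $|x|\ge R$, with $R$ large, we have $x^p+\xi\ge\frac12x^p+\xi_+$. Applying \eqref{eq:ibp} to $A_{R'}-A_R$ with $\ell=|x|$ and letting $R'\to\infty$, we obtain
\begin{equation}\label{eq:airy}
|\Ai_p(\xi)-A_R(\xi)|\le\frac{C}{R(1+\xi_+)^2},\qquad \xi\ge s.
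\end{equation}
In particular $\Ai_p$ is continuous and $O(\xi^{-2})$ at $+\infty$. Hence $F_p$ is continuous and $F_p(+\infty)=1$.

\subsection{Log-concavity}

\begin{proof}[Proof of Theorem \ref{thm:free}(a)]
For a Hermitian Toeplitz matrix, the Desnanot--Jacobi identity gives the classical inequality $D_{N+1}D_{N-1}\le D_N^2$, where $D_0=1$. Since $\cZ_N>0$ for $N\ge0$ and $\cZ_N=0$ for $N<0$, it follows that $\cZ_N^2\ge\cZ_{N-k}\cZ_{N+k}$ for all integers $N,k$. In \eqref{eq:free} we have $d_j\to\infty$, so rounding is immaterial, and
\[
F(x)^2\ge F(x-y)F(x+y)
\]
whenever the three arguments are continuity points. Right-continuity extends this to all $x,y$. Thus $\log F$ is midpoint concave and monotone, and so it is concave.
\end{proof}

This argument concerns the distribution function. Log-concavity of the law itself is a stronger property, proved for several ensembles in \cite{BKM}.

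\section{Operator formalism at the edge}\label{sec:operator}

In this Section we show that the Hankel matrix of a model in $\cM_p$ always converges to its higher Airy limit in operator norm. Convergence of the determinant needs more, and the difference is the source of the factor $e^{-G}$.

\subsection{Two operator estimates}

\begin{lemma}\label{lem:det}
Let $B_n=A_n+E_n$ be Hilbert--Schmidt contractions, where $A_n\to A$ in Hilbert--Schmidt norm and $\|E_n\|\to0$. Then
\[
\det(1-B_nB_n^*)=\det(1-AA^*)\,e^{-\|E_n\|_\HS^2}+o(1).
\]
\end{lemma}

\begin{proof}
We may pass to a subsequence along which $\|E_n\|_\HS$ converges in $[0,\infty]$. If the limit is infinite, both sides tend to zero, since $0\le\det(1-B_nB_n^*)\le e^{-\|B_n\|_\HS^2}$.

Otherwise, the inequality $\|XY\|_\HS\le\|X\|\,\|Y\|_\HS$ shows that $B_nB_n^*\to AA^*$ in Hilbert--Schmidt norm. The regularized determinant $\det(1-K)e^{\tr K}$ is continuous for that norm \cite[Theorem 9.2]{Simon}. Approximating $A$ by operators of finite rank gives $\tr(A_nE_n^*)\to0$. Hence $\tr B_nB_n^*=\tr AA^*+\|E_n\|_\HS^2+o(1)$, and the lemma follows.
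\end{proof}

The next bound says that a function which is locally close to a wave of negative frequency has a small Hankel operator. It uses only one derivative of the function. The proof is an instance of the familiar method of almost analytic extension; see \cite{Garnett}, and \cite{MM} for its use with nonanalytic weights.

\begin{lemma}\label{lem:norm}
Let $f,\kappa\in C^1(\T)$, with $\kappa$ real and positive on $\supp f$. With an absolute constant $C$,
\[
\|\sH_0[f]\|\le C\sup_{\supp f}\Big(\frac{|f'+\ii\kappa f|}{\kappa}+\frac{|\kappa'f|}{\kappa^2}\Big).
\]
\end{lemma}

\begin{proof}
For $t\ge0$ put $f_t=fe^{-t\kappa}$ and
\[
g_t=(-\ii\partial_\theta-\partial_t)f_t=\big(-\ii(f'+\ii\kappa f)+\ii t\kappa'f\big)e^{-t\kappa}.
\]
For every $\theta$, the integral $\int_0^\infty|g_t(\theta)|\dd t$ is at most the supremum in the statement. Since $e^{-nt}\hat g_t(n)=-\partial_t(e^{-nt}\hat f_t(n))$, we have $\hat f(n)=\int_0^\infty e^{-nt}\hat g_t(n)\dd t$ for $n\ge1$. For polynomials $X=\sum x_iz^i$ and $Y=\sum y_jz^j$, this gives
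\[
\sum_{i,j}x_iy_j\hat f(i+j+1)=\int_\T\frac{\dd\theta}{2\pi}\int_0^\infty g_t(\theta)\,zX(z)Y(z)\,\dd t,\qquad z=e^{-t-\ii\theta}.
\]
Bound $|X(z)|$ and $|Y(z)|$ by their suprema over $t$. By the Hardy--Littlewood theorem, these radial maximal functions have $L^2$ norms at most $C\|x\|_{\ell^2}$ and $C\|y\|_{\ell^2}$. The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\subsection{Edge scaling limit}

Let $h\in\cM_p$, and write
\begin{equation}
a=a_L,\qquad \xi_k=\frac{k-\beta L}{a},\qquad N_s=\lfloor\beta L+as\rfloor,\qquad (\sS B)(k)=a^{-1}B(\xi_k).
\end{equation}
Constants may depend on $h$ and $s$, but not on $L$ or $R$. Note that $k>N_s$ if and only if $\xi_k>s$, and that then $k-N_s\le Ca(1+(\xi_k)_+)$.

We embed $\ell^2$ isometrically in $L^2(0,\infty)$ by step functions of mesh $1/a$. If $B$ is continuous and $O(\xi^{-2})$ at $+\infty$, dominated convergence of the kernels gives
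\begin{equation}\label{eq:sample}
\|\sH_{N_s}[\sS B]-\bH_s[B]\|_\HS\longrightarrow0 .
\end{equation}
Next, suppose that $w_L\to w$ in $C^1(\R)$, with supports in a fixed compact set. The function $f_L(\theta)=e^{\ii\beta L\theta}w_L(a\theta)$ on $[-\pi,\pi]$ has Fourier coefficients $\sS\hat w_L$ for large $L$. By Parseval's identity,
\begin{equation}\label{eq:local}
a\sum_k(1+\xi_k^2)\,\big|\hat f_L(k)-\sS\hat w(k)\big|^2=\frac1{2\pi}\int\big(|w_L-w|^2+|w_L'-w'|^2\big)\longrightarrow0 .
\end{equation}
Finally, we have
\begin{equation}\label{eq:PsiL}
u_L(\theta)=e^{\ii\beta L\theta}e^{-\ii\Psi_L(a\theta)},\qquad \Psi_L(x)=L\int_0^{x/a}h ,
\end{equation}
and $\Psi_L\to\Psi$ in $C^1$ on compact sets, by \eqref{eq:class}.

Define the remainder of the wave function by
\begin{equation}
e_L=J_L-\sS\Ai_p .
\end{equation}

\begin{proposition}\label{prop:edge}
For $h\in\cM_p$ and every $s$, we have $\|\sH_{N_s}[e_L]\|\to0$. If moreover $h\in C^p$, then $\|\sH_{N_s}[e_L]\|_\HS\to0$.
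\end{proposition}

\begin{proof}
Let $\chi_R(\theta)=\chi(a\theta/R)$, with $R$ large and fixed, and split $e_L=e^{(1)}+e^{(2)}+e^{(3)}$, where
\begin{equation}\label{eq:split}
e^{(1)}=\widehat{\chi_Ru_L}-\sS A_R,\qquad e^{(2)}=\sS(A_R-\Ai_p),\qquad e^{(3)}=\big((1-\chi_R)u_L\big)^{\wedge}.
\end{equation}
By \eqref{eq:local} and \eqref{eq:PsiL}, $\|\sH_{N_s}[e^{(1)}]\|_\HS\to0$. By \eqref{eq:airy}, $\|\sH_{N_s}[e^{(2)}]\|_\HS\le C/R$.

For the third term, note that $h/\sin^p(\theta/2)$ extends to a positive continuous function on $\T$. Given $\varepsilon>0$, choose a smooth $q>0$ such that $h_*=q\sin^p(\theta/2)$ satisfies $|h-h_*|\le\varepsilon h_*$. We apply Lemma \ref{lem:norm} to
\[
f=(1-\chi_R)u_Le^{-\ii N_s\theta},\qquad \kappa=Lh_* .
\]
On $\supp f$ we have $R/a\le|\theta|\le\pi$, and therefore
\[
\kappa\ge c_\varepsilon aR^p,\qquad \frac{|\kappa'|}{\kappa^2}\le\frac{C_\varepsilon}{L|\theta|^{p+1}}\le \frac{C_\varepsilon'}{R^{p+1}} .
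\]
Also $|f'+\ii\kappa f|\le|\chi_R'|+L|h-h_*|+|N_s-\beta L|\le\varepsilon\kappa+Ca$. Hence
\[
\|\sH_{N_s}[e^{(3)}]\|=\|\sH_0[f]\|\le C\varepsilon+C_\varepsilon''R^{-p}.
\]
Letting $L\to\infty$, then $R\to\infty$, then $\varepsilon\to0$ proves the first assertion.

If $h\in C^p$, its Taylor polynomial of degree $p$ at $0$ is $\alpha\theta^p$. Thus $|h^{(j)}|\le C|\theta|^{p-j}$ for $j\le2$. On $0<|x|\le\pi a$ this gives $\Psi_L'\ge cx^p$ and $|\Psi_L^{(j+1)}|\le C\Psi_L'|x|^{-j}$. We apply \eqref{eq:ibp} with $\Phi=\Psi_L+\xi_kx$ and $\ell=|x|$; the boundary terms cancel by periodicity. The result is
\[
|e^{(3)}(k)|\le\frac{C}{aR(1+(\xi_k)_+)^2},\qquad \xi_k>s .
\]
So $\|\sH_{N_s}[e^{(3)}]\|_\HS\le C/R$, which proves the second assertion.
\end{proof}

\section{Multi-critical dynamics}\label{sec:dynamics}

We now translate these estimates into statements on the partition function of a model in $\cM_p$.

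\subsection{Factorization and the lower bound}

Define
\begin{equation}
G_L(s)=a\sum_k(\xi_k-s)_+\,e_L(k)^2 .
\end{equation}
This function is nonnegative, convex and nonincreasing. With $s_L=\xi_{N_s}\in(s-1/a,s]$, we have $G_L(s_L)=\|\sH_{N_s}[e_L]\|_\HS^2$. Combining \eqref{eq:BO}, \eqref{eq:sample}, Proposition \ref{prop:edge} and Lemma \ref{lem:det} yields, for each $s$,
\begin{equation}\label{eq:factor}
\sF_L(s)=F_p(s)\,e^{-G_L(s_L)}+o(1).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:lower} and Theorem \ref{thm:rigid}(a)]
The inequality $\limsup\sF_L\le F_p$ follows from \eqref{eq:factor}. Let $F$ be a partial limit. By Helly's theorem, along a further subsequence $G_L$ converges pointwise in $[0,\infty]$. The limit is convex and nonincreasing, and its right-continuous version $G$ belongs to $\cG$. By monotonicity, $G_L(s_L)\to G(s)$ at every continuity point of $G$. Hence $F=F_pe^{-G}$ outside a countable set, and then everywhere by right-continuity.

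If $h\in C^p$, then $G_L(s_L)\to0$ by Proposition \ref{prop:edge}, so that $\sF_L\to F_p$.
\end{proof}

\subsubsection*{Interpretation of the extra factor}

Suppose that $G_L\to G$ along a sequence, as above. Let $g:\R\to[0,1]$ be continuous, with compact support in the interior of $\{G<\infty\}$. Choose $s$ in that interior, to the left of $\supp g$. Multiply the row of $\sH_{N_s}[u_L]$ that corresponds to the site $n$ by $g(\xi_n)^{1/2}$, and apply Lemma \ref{lem:det}. The squared Hilbert--Schmidt norm of the remainder is now the Stieltjes sum $\sum_ng(\xi_n)(G_L(\xi_{n-1})-G_L(\xi_n))$. Therefore
\begin{equation}
\mathbb E_L\prod_i\big(1-g(\xi_{\lambda_i-i+1})\big)\longrightarrow\det\big(1-\sqrt g\,K_p\sqrt g\big)\,\exp\Big(\int g\,G'\Big),
\end{equation}
where $K_p(x,y)=\int_0^\infty\Ai_p(x+t)\Ai_p(y+t)\dd t$. In this region, the edge converges to the union of the higher Airy process and an independent Poisson process of intensity $-G'$.

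\subsection{Tightness and universality}

The proof of Theorem \ref{thm:rigid}(b) uses that the same potential is seen at all values of $L$, so that $u_L=u_{L/2}^2$. Roughly speaking, Poisson points inside the critical window at $L$ force particles far above the window at smaller parameters.

We need a quantitative form of the approximate multiplicativity of the Poisson integral, an idea from the theory of Douglas algebras \cite[Chapter IX]{Garnett}. Let $P$ be the Poisson convolution on $\T$, with multiplier $e^{-y|k|}$. Write $f=f_++f_-$, where $f_+$ contains the positive frequencies, and put $\Delta f=(P|f_+|^2-|Pf_+|^2)^{1/2}$. Then
\begin{equation}\label{eq:Delta}
\|\Delta f\|_2^2=\sum_{k>0}(1-e^{-2yk})|\hat f(k)|^2\le2y\,\|\sH_0[f]\|_\HS^2 .
\end{equation}
If $|f|=|g|=1$, then pointwise
\begin{equation}\label{eq:mult}
|P(fg)-Pf\,Pg|\le\Delta f+\Delta g .
\end{equation}
Indeed, regard $P$ at a given point as an expectation, and subtract from $f_\pm$ and $g_\pm$ their means. The product of two centered analytic functions has mean zero, and so has the product of two centered anti-analytic functions. Hence the variances of $f_+$ and $f_-$ add up to that of $f$, which is at most $1$, and likewise for $g$. Moreover only the two mixed products contribute to $P(fg)-Pf\,Pg$. The Cauchy--Schwarz inequality gives \eqref{eq:mult}.

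\begin{proof}[Proof of Theorem \ref{thm:rigid}(b)]
There are $s_0\ge1$ and $L_*>0$ such that $\sF_L(s_0)\ge e^{-1}$ for all $L\ge L_*$. By \eqref{eq:BO},
\begin{equation}\label{eq:bounded}
\|\sH_N[u_L]\|_\HS\le1\qquad\text{for }L\ge L_*,\quad N\ge\lfloor\beta L+s_0a_L\rfloor .
\end{equation}
Together with \eqref{eq:sample}, this shows that $G_L(s_0)$ stays bounded. We claim that for every $S>s_0$,
\begin{equation}\label{eq:claim}
a\sum_{|\xi_k|\le S}e_L(k)^2\longrightarrow0 .
\end{equation}

\emph{Step 1: a recursion in $L$.} Fix $0<\delta\le1/(4S)$ and take $y=\delta/a$, where $a=a_L$ and $L$ is large. For the integers $j\ge0$ with $L_j=2^{-j}L\ge L_*$, set
\[
n_j=\lceil\beta L_j+s_0a\rceil,\qquad v_j=u_{L_j}e^{-\ii n_j\theta}.
\]
By \eqref{eq:Delta} and \eqref{eq:bounded}, $\|\Delta v_j\|_2^2\le2y$. We have $v_{j+1}^2=v_je^{-\ii\sigma_j\theta}$, where $\sigma_j=2n_{j+1}-n_j\in[0,2s_0a]$. In particular $e^{\sigma_jy}\le2$ and $\Delta e^{-\ii\sigma_j\theta}=0$. Applying \eqref{eq:mult} to both products gives
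\begin{equation}\label{eq:rec}
|Pv_j|\le2|Pv_{j+1}|^2+4\Delta v_{j+1}+2\Delta v_j .
\end{equation}

\emph{Step 2: an a priori bound.} We show that there is an absolute constant $M$ such that, for large $R$ and $L$,
\begin{equation}\label{eq:quarter}
|Pv_j(\theta)|\le\tfrac14\qquad\text{if }R/a\le|\theta|\le\pi\ \text{ and }\ L_jh(\theta)y\ge M .
\end{equation}
Let $W$ be the arc with center $\theta$ and radius $C_0y$, with $C_0$ chosen so that the Poisson kernel has mass at most $1/12$ outside $W$. The function $h/\sin^p(\theta/2)$ is positive and uniformly continuous, and $y/|\theta|\le1/R$. So $|h/h(\theta)-1|\le1/24$ on $W$ when $R$ and $L$ are large.

Put $\kappa=L_jh(\theta)$. We have $\ii v_j'=(L_jh+n_j-\beta L_j)v_j$ and $0\le(n_j-\beta L_j)y\le1$. If $M\ge24$, it follows that $|v_j-\ii v_j'/\kappa|\le1/12$ on $W$. The Poisson kernel has supremum and total variation $O(1/y)$. After one integration by parts, its integral against $v_j'/\kappa$ over $W$ is at most $C/(\kappa y)\le C/M$ in absolute value. This proves \eqref{eq:quarter} for $M$ large.

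\emph{Step 3: iteration.} Fix $\theta$ with $R/a\le|\theta|\le\pi$, and let $m$ be the largest integer with $2^{-m}Lh(\theta)y\ge M$. Then $2^{-m}L\ge M/(y\max h)\ge L_*$ for large $L$. If $m\ge1$, then \eqref{eq:quarter} allows us to replace $2|Pv_{j+1}|^2$ by $\frac12|Pv_{j+1}|$ in \eqref{eq:rec}, for $0\le j<m$. Since $|Pv_m|\le1$, we obtain
\[
|Pv_0(\theta)|\le\frac{2M}{Lh(\theta)y}+10\sum_{j\ge0:\,L_j\ge L_*}2^{-j}\Delta v_j(\theta).
\]
If $m\le0$, this holds because the first term exceeds $1$. Using $h\ge c\theta^p$, we conclude that
\[
\|(1-\chi_R)Pv_0\|_2^2\le\frac Ca\big(\delta^{-2}R^{1-2p}+\delta\big).
\]

The total variation of $\chi_R$ is independent of $R$ and $L$, so $\|\chi_R(\cdot-t)-\chi_R\|_2\le C|t|^{1/2}$. Minkowski's inequality then gives $\|P(\chi_Rv_0)-\chi_RPv_0\|_2\le C\sqrt y$. Hence the last display also holds for $P((1-\chi_R)v_0)$. The Fourier coefficient of this function at $k-n_0$ is $e^{-y|k-n_0|}e^{(3)}(k)$, in the notation of \eqref{eq:split}, and $y|k-n_0|\le1$ when $|\xi_k|\le S$. Bounding $e^{(1)}$ and $e^{(2)}$ by \eqref{eq:local} and \eqref{eq:airy}, we find
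\[
\limsup_{L\to\infty}\ a\sum_{|\xi_k|\le S}e_L(k)^2\le C\big(\delta^{-2}R^{1-2p}+\delta+R^{-2}\big),
\]
with $C$ independent of $R$ and $\delta$. Letting $R\to\infty$ and then $\delta\to0$ proves \eqref{eq:claim}.

\emph{Step 4: conclusion.} For $|s|\le S$, \eqref{eq:claim} gives
\[
|G_L(s)-G_L(s_0)|\le|s-s_0|\,a\sum_{\xi_k\ge-S}e_L(k)^2\le|s-s_0|\Big(o(1)+\frac{G_L(s_0)}{S-s_0}\Big).
\]
Since $S$ is arbitrary, $G_L(s)-G_L(s_0)\to0$ locally uniformly in $s$. Thus \eqref{eq:factor} becomes $\sF_L(s)=F_p(s)e^{-G_L(s_0)}+o(1)$. Assumption (b) now forces $G_L(s_0)\to0$.
\end{proof}

\section{Models with all edge laws: Examples}\label{sec:examples}

In this Section we first produce a prescribed factor $e^{-G}$ at one large value of $L$, and then combine infinitely many such modifications. We use the distance
\[
\dist(F,\tilde F)=\int|F(s)-\tilde F(s)|\,e^{-|s|}\dd s .
\]
For right-continuous nondecreasing functions with values in $[0,1]$, it metrizes convergence at continuity points.

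Let $\cG_0$ be the countable set of finite sums
\begin{equation}\label{eq:G0}
G(s)=\sum_im_i(s_i-s)_+ ,
\end{equation}
with rational $m_i>0$ and distinct rational $s_i$. The functions $e^{-G}$ with $G\in\cG_0$ are dense among those with $G\in\cG$. Indeed, any $G\in\cG$ is lower semicontinuous, so it is the supremum of countably many affine functions of nonpositive slope. The maximum of $0$ and finitely many of them is a constant $c\ge0$ plus a sum \eqref{eq:G0} with real parameters, and $c=\lim_n\frac cn(n-s)_+$.

\subsection{A prescribed factor at one scale}

We would like to add to $u_L$ a small function with frequencies near $\beta L+as_i$. The sum must again have modulus one. A plain sinusoidal perturbation of the phase would do this at the cost of harmonics far above the edge, which destroy the determinant. We use instead the M\"obius transformation of Schur's algorithm, for which all the unwanted harmonics lie below the edge.

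\begin{proposition}\label{prop:step}
Let $h\in\cM_p$ be smooth, $G\in\cG_0$ and $0<\varepsilon<1$. There is a real odd function $\eta\in C_c^\infty(\R\setminus\{0\})$ with the following property. For every sufficiently large $L$, the model
\begin{equation}\label{eq:pert}
\tilde\phi(\theta)=\phi(\theta)+\frac1L\,\eta(a_L\theta),\qquad \tilde h(\theta)=h(\theta)-\frac{a_L}L\,\eta'(a_L\theta),\qquad|\theta|\le\pi,
\end{equation}
satisfies $|\tilde h-h|\le\varepsilon h$, and at this value of $L$ its partition function satisfies $\dist(\tilde\sF_L,F_pe^{-G})<\varepsilon$.
\end{proposition}

The perturbation vanishes near $0$, so it changes neither $\beta$ nor $\alpha$.

\begin{proof}
Choose a smooth real even function $\zeta$, supported in $1\le|x|\le2$, with $\int|\hat\zeta|^2=1$. For large $R$ put
\[
\rho(x)=R^{-1/2}\zeta(x/R)\sum_i\sqrt{m_i}\,e^{\ii s_ix},\qquad U=e^{-\ii\Psi},\qquad \eta=2\arg(1+\rho\,\overline U).
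\]
We have $\|\rho\|_{C^2}\le CR^{-1/2}$. Both $\rho$ and $U$ are conjugated under $x\mapsto-x$. Hence $\eta$ is smooth, odd and supported in $R\le|x|\le2R$, with
\begin{equation}\label{eq:eta}
|\eta|\le CR^{-1/2},\qquad|\eta'|\le CR^{p-1/2}.
\end{equation}
The ratio $|\tilde h-h|/h$ equals $|\eta'|/\Psi_L'$ at $x=a\theta$. It is therefore at most $CR^{-1/2}$ for large $L$.

We first let $L\to\infty$ with $R$ fixed. Put $w=U(e^{\ii\eta}-1)$. By \eqref{eq:PsiL}, $\tilde u_L-u_L=e^{\ii\beta L\theta}w_L(a\theta)$, where $w_L=e^{-\ii\Psi_L}(e^{\ii\eta}-1)\to w$ in $C^1$. By \eqref{eq:sample}, \eqref{eq:local} and the second part of Proposition \ref{prop:edge},
\[
\sH_{N_s}[\tilde u_L]\longrightarrow\bH_s[\Ai_p]+\bH_s[\hat w]
\]
in Hilbert--Schmidt norm. The limit is a self-adjoint contraction, and
\[
\tilde\sF_L(s)\longrightarrow F^{(R)}(s)=\det\big(1-(\bH_s[\Ai_p]+\bH_s[\hat w])^2\big).
\]

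We now let $R\to\infty$ with $s$ fixed. By \eqref{eq:eta}, $\|\bH_s[\hat w]\|\le\|w\|_\infty\to0$. To find the Hilbert--Schmidt norm, we expand
\begin{equation}\label{eq:mobius}
Ue^{\ii\eta}=\frac{U+\rho}{1+\bar\rho\,U}=\rho+(1-|\rho|^2)\sum_{m\ge1}(-\bar\rho)^{m-1}U^m .
\end{equation}
Thus $w=\rho+\sum_{m\ge1}c_mU^m$, where $c_m$ is supported in $R\le|x|\le2R$ and $\|c_m\|_{C^2}\le C2^{-m}$. Only positive powers of $U$ appear. We apply \eqref{eq:ibp} to each term, with $\Phi=m\Psi+\xi x$ and $\ell=1$, and get
\[
|\hat w(\xi)-\hat\rho(\xi)|\le\frac{CR}{(R^p+\xi_+)^2},\qquad\xi\ge s .
\]
Hence $\|\bH_s[\hat w-\hat\rho]\|_\HS^2\le CR^{2-2p}\to0$. On the other hand,
\[
\hat\rho(\xi)=\sum_i\sqrt{m_iR}\ \hat\zeta\big(R(\xi-s_i)\big).
\]
Since $\hat\zeta$ is a Schwartz function and the $s_i$ are distinct,
\[
\|\bH_s[\hat\rho]\|_\HS^2=\int(\xi-s)_+|\hat\rho(\xi)|^2\dd\xi\longrightarrow\sum_im_i(s_i-s)_+=G(s).
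\]
Lemma \ref{lem:det} gives $F^{(R)}(s)\to F_p(s)e^{-G(s)}$ for every $s$. Pointwise convergence implies convergence for $\dist$, so it suffices to choose first $R$ and then $L$ large.
\end{proof}

\subsection{Finite order of multi-criticality}

\begin{proof}[Proof of Theorem \ref{thm:example}]
For fixed $\eta$, the perturbation \eqref{eq:pert} has three properties as $L\to\infty$. Its support shrinks to $0$ without containing it. The difference $\tilde h-h$ tends to zero uniformly. Finally, $|\tilde\tau_n-\tau_n|=(La)^{-1}|\hat\eta(n/a)|$, so that
\begin{equation}\label{eq:weight}
\sum_n\omega_nn^{p+1}|\tilde\tau_n-\tau_n|=\frac\alpha a\sum_n\omega_n\Big(\frac na\Big)^{p+1}\Big|\hat\eta\Big(\frac na\Big)\Big|\longrightarrow0 .
\end{equation}
The limit holds because $\omega_n\to0$, while without $\omega_n$ we have a bounded Riemann sum whose individual terms tend to zero.

List the elements of $\cG_0$ as $G_1,G_2,\dots$, each one infinitely often. Starting from $h_0$, we construct smooth $h_j\in\cM_p$ and $L_j\ge j$ such that the partition function of $h_j$ satisfies
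\begin{equation}\label{eq:induction}
\dist\big(\sF^{h_j}_{L_i},F_pe^{-G_i}\big)<1/i,\qquad 1\le i\le j .
\end{equation}
To obtain $h_j$, apply Proposition \ref{prop:step} to $h_{j-1}$, $G_j$ and $\varepsilon/j$. Take $L=L_j$ so large that the new support lies in $|\theta|<1/j$ and misses all earlier supports, and that the sum \eqref{eq:weight} is below $2^{-j}$. By \eqref{eq:cont}, the finitely many strict inequalities \eqref{eq:induction} with $i<j$ also persist when $L_j$ is large.

The supports are disjoint and $|h_j-h_{j-1}|\le\varepsilon h_0/j$. Therefore $h_j$ converges uniformly to a function $h$ which is smooth away from $0$, with $|h-h_0|\le\varepsilon h_0$ and $h/h_0\to1$ at $0$. So $h\in\cM_p$, with the same $\beta$ and $\alpha$, and $\sum\omega_nn^{p+1}|\tau_n|<\infty$. By \eqref{eq:cont}, $\dist(\sF^h_{L_i},F_pe^{-G_i})\le1/i$ for every $i$.

Hence $F_pe^{-G}$ is a partial limit for every $G\in\cG_0$. The set of partial limits is closed, so the same holds for every $G\in\cG$. By Theorem \ref{thm:lower} there are no others.
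\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:free}(b)]
A log-concave distribution function is $e^{-G}$ with $G\in\cG$. For an integer $M\ge1$, put $G^{[M]}(s)=G((s-M^2)/M)$. In the variable $x=(s-M^2)/M$, the partial limit $F_pe^{-G^{[M]}}$ becomes
\begin{equation}\label{eq:shift}
F_p(M^2+Mx)\,e^{-G(x)}\longrightarrow e^{-G(x)}\qquad(M\to\infty).
\end{equation}
A diagonal sequence gives \eqref{eq:free}, with $b_j=\beta L_j+j^2a_{L_j}$ and $d_j=ja_{L_j}$.
\end{proof}

\subsubsection*{Deformed GWW model and its free energy}

Take $h_0=2-2\cos\theta$, which is the GWW model, and $\omega_n=1/\log(n+1)$. Theorem \ref{thm:example} gives a potential with $\sum n^\gamma|\tau_n|<\infty$ for all $\gamma<3$, whose partial limits are all the functions $F_2e^{-G}$.

The cubic singularity of the free energy is nevertheless preserved. For $0<\delta<\beta$, the large deviation principle for unitary ensembles with a continuous potential \cite{HP} gives, after completing the square,
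\[
-\lim_{L\to\infty}L^{-2}\log\cZ_{\lfloor(\beta-\delta)L\rfloor}=\Lambda_h(\delta)=\inf_\mu\sum_{n\ge1}\frac1n\Big|\int e^{-\ii n\theta}\dd\mu-\hat h(n)\Big|^2,
\]
where $\mu$ runs over the positive measures of mass $\beta-\delta$. If $h_1\le h_2$, adding $(h_2-h_1)\dd\theta/2\pi$ to $\mu$ shows that $\Lambda_{h_2}\le\Lambda_{h_1}$. Also $\Lambda_{ch}(\delta)=c^2\Lambda_h(\delta/c)$. Hence, for small $\delta$,
\[
(1+\varepsilon)^2\Lambda_{h_0}\Big(\frac\delta{1+\varepsilon}\Big)\le\Lambda_h(\delta)\le(1-\varepsilon)^2\Lambda_{h_0}\Big(\frac\delta{1-\varepsilon}\Big).
\]
Since $\Lambda_{h_0}(\delta)\asymp\delta^3$ \cite{GW}, we get $\Lambda_h(\delta)\asymp\delta^3$. The critical exponent of the free energy therefore does not determine the cross-over.

\subsection{Infinite order of multi-criticality}

At order $p$, the perturbation \eqref{eq:pert} of $h$ is small in $C^{p-1}$. A model in $\cM_\infty$ is close to models of every finite order, and so the construction can be made small in $C^\infty$.

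\begin{proof}[Proof of Theorem \ref{thm:free}(c)]
For $G\in\cG_0$ and $j\ge1$, let $\mathcal U_{G,j}$ be the set of models for which there exist $L>j$, $d$ and $b$ with
\[
j<d<L^{1/j},\qquad|b-\beta L|<L^{1/j},\qquad\dist\big(\PP_L(\lambda_1\le b+d\,\cdot\,),e^{-G}\big)<1/j .
\]
By \eqref{eq:cont}, this set is open for the uniform norm on $h$. We show that its intersection with $\cM_\infty$ is dense in $\cM_\infty$.

Let $h\in\cM_\infty$ and $k\ge1$, and choose an even $p>\max(j,k)$. For small $c>0$, the function $h_1=h+c\sin^p(\theta/2)$ is smooth, belongs to $\cM_p$, and is as close to $h$ in $C^k$ as we wish. Fix $M$ so that the two sides of \eqref{eq:shift} are at distance less than $1/(2j)$. Apply Proposition \ref{prop:step} to $h_1$ and $G^{[M]}\in\cG_0$. A fixed affine change of variable is continuous for $\dist$. So if $\varepsilon$ is small and $L$ is large, the resulting model $\tilde h$ lies in $\mathcal U_{G,j}$, with $d=Ma_L$ and $b=\beta L+M^2a_L$. Moreover
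\[
\|\tilde h-h_1\|_{C^k}=O\big(a_L^{k+1}/L\big)=O\big(a_L^{k-p}\big)\longrightarrow0 .
\]
Fix such an $L$. The function $(1-\chi(\theta/\delta))\tilde h(\theta)$ belongs to $\cM_\infty$. Since $\tilde h$ vanishes to order $p$, it differs from $\tilde h$ by $O(\delta^{p-k})$ in $C^k$. For small $\delta$ it is still in $\mathcal U_{G,j}$, and this proves density.

The set of $h\in\cM_\infty$ that are positive on $1/j\le|\theta|\le\pi$ is also open, and it is dense because we may add a small multiple of $\exp(-1/\sin^2(\theta/2))$. By Baire's theorem, the intersection of all these countably many sets is a dense $G_\delta$. For a model in this intersection, every $e^{-G}$ with $G\in\cG_0$ is a limit of the form \eqref{eq:free}, with the stated bounds on $b_j$ and $d_j$. A diagonal argument extends this to every log-concave distribution function.
\end{proof}

\section{Discussion and future research}

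For real couplings and a continuous critical density with one zero, the reach of the universality proposed in \cite{KZ1,KZ2} is as follows.
\begin{itemize}
\item At finite $p$, the law $F_p$ holds whenever the series defining $\alpha_p$ converges absolutely, with no single Fermi sea condition. The weight $n^{p+1}$ in this condition cannot be replaced by any weight of smaller order.
\item The order of the zero alone gives the bound $\limsup\sF_L\le F_p$ and the list $F_pe^{-G}$ of partial limits. Neither can be improved.
\item At $p=\infty$, the vanishing of all the moments $\alpha_p$ places no restriction on the subsequential edge laws at diverging scales, beyond the log-concavity that holds for every model.
\end{itemize}

The new laws are obtained along subsequences only. At finite $p$ and in the standard scaling, Theorem \ref{thm:rigid}(b) shows that this is unavoidable. We have not classified the limits along all $L$ under a free normalization. We have also not decided whether an example with all partial limits can have $h$ monotone on $[0,\pi]$.

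Two extensions are suggested by gauge theory. For complex potentials the function $u_L$ need not have modulus one, and the positivity behind Theorem \ref{thm:lower} is lost. In the double-trace models that compute supersymmetric indices, the couplings are themselves integrated over, and it would be interesting to know whether a Poisson factor can survive this average.

\end{document}
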